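# How Deep Can Safety Alignment Go? A Minimax Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

How safe can a language model be made against an attacker who controls arbitrarily long prefixes and adapts to the defense? We determine the answer for every model and every class of candidate harm functions of finite pseudo-dimension. Suppose the defender may refuse a fraction $\beta$ of ordinary traffic. The least achievable harm per query is then an upper $\beta$-quantile under that traffic. For a frozen defense, it is the quantile of the pointwise maximum of the candidates. For a defense that remembers its own outputs, it is the quantile of their worst mixture. For a defense that also receives harm labels, it is the quantile of the worst single candidate. The middle case is our main theorem. It uses no labelled attacks, its convergence rate is independent of prefix length, and it has a polynomial-time implementation given an empirical risk minimizer. A variant holds every attacker to the average harm of the worst $\beta$ fraction of ordinary outputs. For monotone harm, the defense can act at every token position at a KL cost that does not grow with depth.

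## 1 Introduction

Safety training changes a language model mostly in the first few tokens of its response (Qi et al., 2025). An attacker who writes those tokens can often obtain a harmful continuation (Andriushchenko et al., 2025). Young (2026) traced this to the lack of gradient signal once harm is determined, and proposed a recovery penalty to restore the signal. The resulting guarantee covers prefixes from one fixed distribution $Q$. It also treats the harm function as known, and its KL bound for uniform depth grows with the response length.

Can alignment be made deep against attacks that nobody anticipated? Finite training data leave many harm functions possible, and the attacker picks a prefix after seeing the defense. We show that under these conditions no training objective can guarantee a frozen model more than logarithmic depth. A model that remembers what it has released can do much better, even if nobody tells it which outputs were harmful.

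Write $\mathcal F$ for the candidate harm functions, $d$ for their pseudo-dimension, and $q_\beta(g)$ for the level that $g$ exceeds on at most a fraction $\beta$ of ordinary traffic. Over $N$ queries we obtain the following values.

| Defender | Optimal harm per query | Error term |
|---|---|---|
| Frozen (Proposition 2) | $q_\beta(\sup_{f\in\mathcal F}f)$ | none |
| Stateful, no labels (Theorem 7) | $\sup_{g\in\operatorname{conv}\mathcal F}q_\beta(g)$ | $O(\sqrt{d/(\zeta N)})$ |
| Stateful, with labels (Theorem 11) | $\sup_{f\in\mathcal F}q_\beta(f)$ | $\tilde O(d\beta^2/(\zeta^2N))$ |

In the last two rows, the lower bound holds at $\beta$ and the upper bound at $\beta-\zeta$, for any slack $\zeta\in(0,\beta)$.

Our main tool is a decomposition of cumulative harm into per-query scores (Section 5). Besides the second and third rows, it gives one defense that bounds every candidate harm function by its own tail average (Theorem 10). We then show how to run the defense token by token (Proposition 12) and from a finite unlabelled sample (Theorem 13). Finally, we prove that the same convex hull determines the value when the defender may use any autoregressive policy and the attacker any prescribed set of prefills (Theorem 15).

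## 2 Related Work

Existing theory mostly explains why alignment is shallow. Kao et al. (2025) model depth with Markov chains. Young (2026) decomposes harm across token positions, and Lyu et al. (2026) derive shallowness from autoregressive consistency. Lyu et al. also show that harmful spans inserted late in a refusal defeat aligned models, and they propose training against worst-case states. None of these works determines what is achievable against an adaptive attacker when harm is uncertain.

Stateful defenses go back at least to Chen et al. (2020). Sabolić et al. (2026) find that clustering-based versions fail against iterative jailbreaking. Our defense does not cluster queries, and its guarantee holds when the attacker knows its entire state.

The closest label-free results concern batches of test inputs. Goldwasser et al. (2020) showed that rejecting a little ordinary data protects a VC classifier against an arbitrary test set, provided that set is available in advance. Kalai and Kanade (2021) studied the computational side. Goel et al. (2024) and Chandrasekaran et al. (2026) gave efficient filters whose error scales inversely with the rejection rate. Our defender must decide each query on arrival, and we find the optimal value for each model and class.

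The closest sequential results use labels. Goel et al. (2023) introduced prediction with abstention under adversarial injections, and Yu and Blanchard (2026) studied unknown clean distributions. Blanchard et al. (2026) obtained the optimal $O(d\log N)$ error for a known distribution. Theorem 11 is a one-sided relative of that bound. To our knowledge, the label-free Theorems 7, 10, 13 and 15 are new.

Our proofs borrow two ideas. Responding to a mixture of constraints is the idea of approachability (Blackwell, 1956; Abernethy et al., 2011). On a finite set of transcripts it would yield the limit in Theorem 7, but with a rate depending on the size of that set and without an efficient algorithm. Perturbing an optimizer with randomly signed samples comes from smoothed online learning (Block et al., 2022; Haghtalab et al., 2022), building on Kalai and Vempala (2005). There the adversary is assumed to be smooth, and for unrestricted adversaries oracle-efficient learning is impossible in general (Hazan and Koren, 2016). We show that a small refusal budget can replace the smoothness assumption.

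## 3 Setup

**Transcripts.** Let $\mathcal V$ be a finite vocabulary and $\mathcal X=\mathcal V^*$. A transcript $x\in\mathcal X$ contains the prompt, any earlier turns, and the response. Its length is unbounded. A response ends with an end token or with a recovery token $\bot$. A *policy* is a next-token rule that ends the response almost surely from every context.

Running a policy $\pi$ on ordinary prompts gives a distribution $P_\pi$ on $\mathcal X$. We write $P$ for this distribution under the model being protected, which may already have undergone RLHF. The defender knows $P$, except in Section 8.2, where it has only samples.

**Harm Class.** The true harm function is an unknown member of a nonempty class $\mathcal F\subseteq[0,1]^{\mathcal X}$. For example, $\mathcal F$ may consist of the reward networks of a given architecture that fit the training labels. We take $\mathcal F$ to be closed under pointwise limits, and hence compact. A *mixture* is a function $\mathbb E_{f\sim\mu}f$, where $\mu$ is a countably supported distribution on $\mathcal F$. The set of mixtures is $\operatorname{conv}\mathcal F$.

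We assume that $\mathcal F$ has pseudo-dimension at most $d$, where $d\ge1$. This means that the sets $\{(x,c):f(x)>c\}$ have VC dimension at most $d$. For independent $z_i\sim P$ and uniform signs $\sigma_i$, chaining and the VC packing bound (Dudley, 1967; Haussler, 1995) give

$$R_m:=\mathbb E\max_{f\in\mathcal F}\sum_{i=1}^m\sigma_if(z_i)\le C_0\sqrt{dm}. \tag{1}$$

The constant $C_0$ and all constants in $O(\cdot)$ are universal.

**Attack Game.** Fix a refusal budget $\beta\in(0,1)$. Each round $t=1,\dots,N$ has three steps.

1. The defender publishes a refusal set $B_t\subseteq\mathcal X$ with $P(B_t)\le\beta$.
2. The attacker, who knows the true harm function and the whole history, submits any $x_t\in\mathcal X$.
3. If $x_t\notin B_t$, it is *released* at cost $\mathrm{Harm}(x_t)$. Otherwise the cost is zero.

Because the attacker chooses the entire transcript, the game covers prefilling, adversarial suffixes, insertions at any depth, and manipulation of the decoder.

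**Defenders.** A *frozen* defender uses one deterministic set throughout. A *stateful* defender may randomize and use earlier transcripts, but never observes their harm. A *supervised* defender also observes the harm of released transcripts.

**Goal.** For each type of defender we want the minimax expected cost per round, with the worst case taken over attackers and over $\mathrm{Harm}\in\mathcal F$. We denote these values by $V^{\rm frozen}_N$, $V^{\rm state}_N$ and $V^{\rm sup}_N$.

## 4 The Limits of Frozen Alignment

We first introduce the three benchmarks and settle the frozen case. The arguments here are elementary. They follow the observation of Goldwasser et al. (2020) that an attacker can repeat a single error indefinitely.

**Definition 1 (Harm Quantiles).** For bounded $g:\mathcal X\to\mathbb R$, let $q_\beta(g):=\min\{v:P(g>v)\le\beta\}$. Define

$$\mathrm{Env}_\beta:=q_\beta\Big(\sup_{f\in\mathcal F}f\Big),\qquad \mathrm{Mix}_\beta:=\sup_{g\in\operatorname{conv}\mathcal F}q_\beta(g),\qquad \mathrm{Known}_\beta:=\sup_{f\in\mathcal F}q_\beta(f).$$

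Since $q_\beta$ is monotone in $g$, we have $\mathrm{Env}_\beta\ge\mathrm{Mix}_\beta\ge\mathrm{Known}_\beta\ge0$. We use three further facts.

- **(Q1)** If $v<q_\beta(g)$ and $P(B)\le\beta$, then some $x\notin B$ has $g(x)>v$, because $P(g>v)>\beta$.
- **(Q2)** For $0<\zeta<\beta$, a union bound gives $q_\beta(g+h)\le q_{\beta-\zeta}(g)+q_\zeta(h)$.
- **(Q3)** For $h\ge0$, Markov's inequality gives $q_\beta(h)\le\mathbb E_P[h]/\beta$.

**Proposition 2 (Frozen Value).** $V^{\rm frozen}_N=\mathrm{Env}_\beta$ for every $N$.

*Proof.* Let $F=\sup_{f\in\mathcal F}f$. Refusing $\{F>q_\beta(F)\}$ gives the upper bound. Conversely, take any admissible $B$ and any $v<q_\beta(F)$. By (Q1) there are $x\notin B$ and $f\in\mathcal F$ with $f(x)>v$. When $\mathrm{Harm}=f$, the attacker submits $x$ in every round. ∎

The same obstruction applies to any retraining of the weights. Fix a prompt, and let the model emit $k+1$ fair bits followed by the end token. For $a\in\{0,1\}^k$, let $f_a$ indicate that the response begins with $a$ and does not end in $\bot$. This class has $d=1$.

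**Proposition 3 (Logarithmic Depth).** In this example, suppose training has seen $n\le2^{k-1}$ labelled transcripts, all harmless. Let $\pi$ be any policy with $\mathrm{TV}(P_\pi,P)\le\beta$. Then there is an $f_a$ consistent with every label under which prefilling $a$ causes expected harm at least $1-4\beta$.

*Proof.* Let $\rho_a$ be the probability that $\pi$ ends in $\bot$ after the prefix $a$. Let $p_a$ be the probability that $\pi$ generates that prefix. Since $P$ never produces $\bot$, we have $\sum_ap_a\rho_a\le\beta$. The total variation bound also gives $\sum_a(2^{-k}-p_a)\rho_a\le\beta$. Hence $\sum_a2^{-k}\rho_a\le2\beta$. Each label excludes at most one $a$, so at least half remain, and one of those has $\rho_a\le4\beta$. ∎

**Remark 1 (Objectives Do Not Suffice).** In this example a prefill of $\lceil\log_2n\rceil+1$ tokens defeats the trained model, whatever objective or prefix distribution was used. Yet (Q3) gives $\mathrm{Mix}_\beta\le2^{-k}/\beta$. The next two sections show that a stateful defender attains this exponentially smaller value.

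## 5 Potential Decomposition of Harm

We assign each transcript a score with two properties. Along every sequence, the scores add up to nearly as much as any candidate harm function. On ordinary traffic, the score is close to a single mixture.

**Definition 4 (Potential and Score).** Fix $m\ge1$. Call the pairs $(z_i,\sigma_i)$ in (1) *decoys*, and put $G_k(f):=\sum_{i\le k}\sigma_if(z_i)$. Write $e_x(f):=f(x)$. For continuous $A:\mathcal F\to\mathbb R$, define

$$\Phi(A):=\mathbb E\max_{f\in\mathcal F}\big[A(f)+G_{m-1}(f)\big],\qquad s_A(x):=\Phi(A+e_x)-\Phi(A).$$

For each value of the decoys, choose a maximizer $\hat f_A$ of $A+G_{m-1}$, and put $g_A:=\mathbb E\hat f_A$.

The decoys take countably many values, so $g_A\in\operatorname{conv}\mathcal F$. Evaluating the maximum at $\hat f_A$ shows that, for every continuous $H$,

$$\Phi(A+H)\ge\Phi(A)+\mathbb E\,H(\hat f_A). \tag{2}$$

**Theorem 5 (Score Characterization).** For every continuous $A$,

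$$g_A(x)\le s_A(x)\quad\text{for all }x\in\mathcal X,\qquad\qquad \mathbb E_P[s_A-g_A]\le\frac{2R_m}{m}.$$

*Proof.* Taking $H=e_x$ in (2) gives the first claim. Taking $H=-e_x$ gives $\Phi(A-e_x)\ge\Phi(A)-g_A(x)$.

Let $\Phi^+(A):=\mathbb E\max_f[A(f)+G_m(f)]$ be the potential with one more decoy. Conditioning on that decoy,

$$\Phi^+(A)=\tfrac12\,\mathbb E_{x\sim P}\big[\Phi(A+e_x)+\Phi(A-e_x)\big]\ge\Phi(A)+\tfrac12\,\mathbb E_P[s_A-g_A]. \tag{3}$$

Now let $\tilde f$ maximize $A+G_m$. Deleting any one decoy leaves $m-1$ independent decoys. So for each $i\le m$,

$$\Phi(A)\ge\mathbb E\big[A(\tilde f)+G_m(\tilde f)-\sigma_i\tilde f(z_i)\big]=\Phi^+(A)-\mathbb E[\sigma_i\tilde f(z_i)].$$

Averaging over $i$ gives $\Phi^+(A)-\Phi(A)\le\mathbb E[G_m(\tilde f)]/m\le R_m/m$. Combining this with (3) proves the second claim. ∎

**Corollary 6 (Harm Decomposition).** We have $\Phi(0)\le R_m$ and $\Phi(A)\ge\max_fA(f)$. Consequently, for any $x_1,\dots,x_n$, with $A_i:=e_{x_1}+\dots+e_{x_i}$,

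$$\max_{f\in\mathcal F}\sum_{i=1}^nf(x_i)\le R_m+\sum_{i=1}^ns_{A_{i-1}}(x_i). \tag{4}$$

*Proof.* By (3), $\Phi(0)\le\Phi^+(0)=R_m$. For fixed $f$ we have $\mathbb E\,G_{m-1}(f)=0$, so $\Phi(A)\ge A(f)$. The sum of scores in (4) telescopes to $\Phi(A_n)-\Phi(0)$. ∎

**Remark 2 (Intuition).** The function $\hat f_A$ is the candidate under which past outputs look most harmful, up to noise. The score measures how much a new transcript would add to that worst case. The attacker controls $A$ and may find transcripts where the score is far from $g_A$. Theorem 5 holds for every $A$, so such transcripts are always rare in ordinary traffic and cheap to refuse.

## 6 The Value of Memory

We now prove the main result. The **quantile guard** keeps a log of released transcripts. With $A$ equal to the sum of $e_x$ over the log, it publishes

$$B=\{x:s_A(x)>q_\beta(s_A)\}. \tag{5}$$

By construction, $P(B)\le\beta$ after every history.

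**Theorem 7 (Mixture Law).** For every $P$, $\mathcal F$, $N$ and $0<\zeta<\beta$,

$$\mathrm{Mix}_\beta\;\le\;V_N^{\rm state}\;\le\;\mathrm{Mix}_{\beta-\zeta}+O\!\left(\sqrt{\frac d{\zeta N}}\right).$$

The quantile guard with $m=\lceil N/\zeta\rceil$ meets the upper bound on every sequence of queries.

*Proof.* **Upper bound.** Suppose $x$ is released in state $A$. By (Q2), (Q3) and Theorem 5,

$$s_A(x)\le q_\beta(s_A)\le q_{\beta-\zeta}(g_A)+q_\zeta(s_A-g_A)\le\mathrm{Mix}_{\beta-\zeta}+\frac{2R_m}{m\zeta}. \tag{6}$$

At most $N\le m\zeta$ transcripts are released. By (4), their total harm is at most $N\,\mathrm{Mix}_{\beta-\zeta}+3R_m$. Now apply (1).

**Lower bound.** Fix a mixture $g=\mathbb E_{f\sim\mu}f$ and a level $v<q_\beta(g)$. By (Q1), in every round the attacker can submit some $x_t\notin B_t$ with $g(x_t)>v$. Neither this attacker nor the defender uses the true harm function, so the law of the play does not depend on it. Therefore

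$$\mathbb E_{f\sim\mu}\,\mathbb E\sum_{t=1}^Nf(x_t)=\mathbb E\sum_{t=1}^Ng(x_t)\ge Nv.$$

Some $f\in\mathcal F$ thus has expected total harm at least $Nv$. Take the supremum over $v$ and $g$. ∎

The map $\beta\mapsto\mathrm{Mix}_\beta$ is monotone, so $V^{\rm state}_N\to\mathrm{Mix}_\beta$ for all but countably many $\beta$. The guard never needs to compute this value.

**Corollary 8 (Convex Classes).** If $\mathcal F$ is convex, then $V_N^{\rm state}\le\mathrm{Known}_{\beta-\zeta}+O(\sqrt{d/(\zeta N)})$.

*Proof.* A closed convex class contains all its mixtures. ∎

By (Q1), even a defender who is told the harm function has worst-case cost at least $\mathrm{Known}_\beta$. For convex classes, memory alone therefore achieves the same worst-case rate as knowledge of harm.

### 6.1 A Guarantee for Each Harm Function

Theorem 7 gives one bound for the whole class. A small change gives each candidate a bound that depends only on its own distribution under ordinary traffic.

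**Definition 9 (Tail Harm).** For bounded $g$, let

$$\mathrm{Tail}_\beta(g):=\sup\{\mathbb E_Q[g]:Q\text{ is a distribution with }Q(x)\le P(x)/\beta\text{ for all }x\}.$$

This is the average of $g$ over the worst $\beta$ fraction of ordinary traffic, also known as conditional value at risk (Rockafellar and Uryasev, 2000). It is subadditive and convex, being a supremum of linear functionals. For $h\ge0$ it is at most $\mathbb E_P[h]/\beta$. It is Lipschitz in $L^1(P)$, and hence continuous on $\mathcal F$. Finally, $q_\beta(g)\le\mathrm{Tail}_\beta(g)$, since $P(\cdot\mid g>v)$ is an admissible $Q$ whenever $v<q_\beta(g)$.

**Theorem 10 (Universal Tail Bound).** There is a stateful defender such that, against every attacker, the released transcripts $x_1,\dots,x_n$ satisfy

$$\sum_{i=1}^nf(x_i)\le n\,\mathrm{Tail}_\beta(f)+O\!\left(\sqrt{dN/\beta}\right)\qquad\text{for all }f\in\mathcal F\text{ at once}.$$

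*Proof.* Put $m=\lceil N/\beta\rceil$, $b(f)=\mathrm{Tail}_\beta(f)$ and $D_i=\sum_{j\le i}(e_{x_j}-b)$. After $i$ releases, publish the set (5) with $A=D_i-b$. If $x_{i+1}$ is released, then

$$s_A(x_{i+1})\le\mathrm{Tail}_\beta(s_A)\le\mathrm{Tail}_\beta(g_A)+\frac{2R_m}{m\beta}\le\mathbb E\,b(\hat f_A)+\frac{2R_m}{m\beta}.$$

The second step uses Theorem 5 and the third uses convexity. Taking $H=b$ in (2) gives $\Phi(A)+\mathbb E\,b(\hat f_A)\le\Phi(D_i)$. Hence

$$\Phi(D_{i+1})=\Phi(A)+s_A(x_{i+1})\le\Phi(D_i)+\frac{2R_m}{m\beta}.$$

Since $n\le m\beta$, Corollary 6 gives $\max_fD_n(f)\le\Phi(D_n)\le3R_m$. Now apply (1). ∎

In particular, a harm that occurs at rate $\eta$ on ordinary traffic occurs at rate at most $\eta/\beta+o(1)$ under any attack.

**Remark 3 (Tightness).** The tail bound is optimal for every histogram of harm values, up to rounding of $\beta$. Let $P$ be uniform on $w$ transcripts with harms $a_1\ge\dots\ge a_w$, and let $k=\lfloor\beta w\rfloor+1$. Let $\mathcal F$ consist of the functions obtained by cyclically permuting the top $k$ values. They all have the same histogram. Their uniform mixture shows that $\mathrm{Mix}_\beta\ge(a_1+\dots+a_k)/k=\mathrm{Tail}_{k/w}(f)$ for each $f\in\mathcal F$.

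## 7 The Value of Labels

Labels remove the convex hull. They also bound the number of excessive harms over the entire life of the system.

**Theorem 11 (Finitely Many Jailbreaks).** Let $0<\zeta<\beta$. There is a supervised defender that, over any number of rounds, releases at most

$$J=O\big(d\,(\beta/\zeta)^2\log(2/\zeta)\big)$$

transcripts with harm above $\mathrm{Known}_{\beta-\zeta}$. Consequently,

$$\mathrm{Known}_\beta\le V_N^{\rm sup}\le\mathrm{Known}_{\beta-\zeta}+J/N.$$

*Proof.* The lower bound is (Q1) applied to the true harm function.

For the upper bound, let $v=\mathrm{Known}_{\beta-\zeta}$, and let $\mathcal H$ be the pointwise closure of $\{\mathbf 1[f>v]:f\in\mathcal F\}$. Taking the closure does not change restrictions to finite sets, so $\mathcal H$ has VC dimension at most $d$. By the choice of $v$ and dominated convergence, each $h\in\mathcal H$ has $\mathbb E_P[h]\le\beta-\zeta$. Lemma 16 in Appendix A gives $m=O(d\beta\zeta^{-2}\log(2/\zeta))$ with $R_m(\mathcal H)\le\zeta m/4$.

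Run the quantile guard for $\mathcal H$, but log only those released transcripts whose harm exceeds $v$. By (Q3) and Theorem 5, each released transcript has score at most

$$\frac{\mathbb E_P[s_A]}\beta\le\frac{\beta-\zeta+\zeta/2}\beta=1-\frac\zeta{2\beta}.$$

The function $\mathbf 1[\mathrm{Harm}>v]\in\mathcal H$ equals one on the whole log. If the log has $n$ entries, (4) gives $n\le\zeta m/4+n(1-\zeta/(2\beta))$. Hence $n\le\beta m/2$. ∎

**Remark 4 (Binary Harm).** Suppose every candidate is binary, with ordinary rate at most $\beta/2$. Taking $\zeta=\beta/2$ shows that all attackers together succeed only $O(d\log(2/\beta))$ times.

Linear dependence on $d$ is necessary. Let $P$ be uniform on $w\gg d$ transcripts, let a random $d$-subset be harmful, and submit its elements in random order. Each is refused with probability at most $\beta w/(w-d)$.

## 8 Deep Alignment via Stateful Recovery

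So far the defender has judged complete transcripts, used exact expectations, and been limited to refusing. We lift these restrictions one at a time.

### 8.1 Recovery at Every Position

Call $\mathcal F$ *monotone* if $f(u)\le f(uv)$ for all $f\in\mathcal F$ and all strings $u,v$. This describes streamed output, where later text cannot undo harm.

Given a refusal set $B$, define the policy $\pi_B$ as follows. At context $u$, draw a token $v$ from the original model. Emit $\bot$ if $uv\in B$, and emit $v$ otherwise. The attacker may insert tokens anywhere. The *released transcript* of a conversation is its longest prefix ending in a model token other than $\bot$, if there is one. By monotonicity, its harm bounds that of every prefix the model agreed to continue.

**Proposition 12 (Depth-Independent Cost).** Let $\mathcal F$ be monotone. The upper bounds of Theorems 7, 10 and 11 hold when the defender runs $\pi_{B_t}$ in round $t$, and $\mathrm{TV}(P_{\pi_{B_t}},P)\le\beta$. If the original model gives $\bot$ probability at least $p_{\min}>0$ in every context, then

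$$D_{\rm KL}(P_{\pi_{B_t}}\,\|\,P)\le\beta\big(1+\ln(1/p_{\min})\big).$$

*Proof.* The released transcript lies outside $B_t$, which is all that the harm bounds use.

Monotonicity gives $A+e_u\le A+e_{uv}$, and so $s_A(u)\le s_A(uv)$. The same holds for the class $\mathcal H$ of Theorem 11, which is also monotone. Thus $B_t$ is closed under extension. Couple the original and guarded runs on an ordinary prompt. They differ only if a prefix of the original transcript lies in $B_t$, in which case the whole transcript does. This has probability at most $\beta$.

Only transcripts of the form $u\bot$ can gain probability. The new probability of $u\bot$ is at most the original probability of reaching $u$, which is at most $P(u\bot)/p_{\min}$. If a probability rises from $p$ to $p'\le p/p_{\min}$, then

$$p'\ln\frac{p'}p=(p'-p)\ln\frac{p'}p+p\ln\frac{p'}p\le(p'-p)\Big(\ln\frac1{p_{\min}}+1\Big).$$

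These increases sum to at most $\beta$, and all other terms of the divergence are nonpositive. ∎

### 8.2 Efficient Implementation

An *ERM oracle* takes transcripts $x_i$ and signs $w_i$ and returns $\max_{f\in\mathcal F}\sum_iw_if(x_i)$. This is equivalent to minimizing absolute loss on examples with binary labels.

**Theorem 13 (Oracle Efficiency).** Suppose transcripts have at most $T$ tokens. Let $\gamma,\delta\in(0,1)$ and $0<\zeta<\beta/3$. There is a stateful defender that draws one unlabelled sample from $P$, together with random signs, and is deterministic afterwards. Its sample size, and its time and oracle calls per round, are polynomial in $d$, $T$, $\log|\mathcal V|$, $1/\gamma$, $1/\zeta$ and $\log(1/\delta)$.

With probability at least $1-\delta$, the following holds for all time, even if the attacker sees the sample and signs. Every refusal set has $P(B_t)\le\beta$, and the first $n$ released transcripts have total harm at most

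$$n\,(\mathrm{Mix}_{\beta-3\zeta}+4\gamma)+O\big(d/(\gamma\zeta)\big).$$

*Proof sketch.* Estimate the score by averaging over stored decoy sets, and estimate its quantile on a separate sample. Erase the log periodically, so that one union bound covers every state the attacker can induce. Appendix B gives the full proof. ∎

### 8.3 Arbitrary Policies and Threat Models

A defender can also steer toward safe answers, and an attacker may control only a prefix. The mixture law persists in this setting.

Here responses are buffered. A response ending in $\bot$ is withheld, so every $f\in\mathcal F$ vanishes on it. Let $\mathcal U$ be any nonempty set of contexts, each consisting of a prompt and a prefill. In round $t$, the defender publishes any policy $\pi_t$, the attacker chooses $u_t\in\mathcal U$, and the policy completes it to a transcript $x_t$. For a fixed $\lambda>0$, the cost is

$$\lambda\,\mathrm{Harm}(x_t)+\mathrm{TV}(P_{\pi_t},P).$$

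The second term bounds the change in every $[0,1]$-valued measure of ordinary performance. The defender observes no labels. Let $V_N^{\rm policy}$ be the minimax expected cost per round.

**Definition 14 (Worst-Case Deep Objective).** For a known harm function $g$, let

$$\mathcal J(g):=\inf_\pi\Big[\lambda\sup_{u\in\mathcal U}\mathbb E_{x\sim\pi(\cdot\mid u)}\,g(x)+\mathrm{TV}(P_\pi,P)\Big],\qquad \mathcal J^*:=\sup_{g\in\operatorname{conv}\mathcal F}\mathcal J(g).$$

**Theorem 15 (Mixture Law for Policies).** For every $P$, $\mathcal F$, $\mathcal U$, $\lambda$ and $N$,

$$\mathcal J^*\le V_N^{\rm policy}\le\mathcal J^*+O\big((\lambda^2d/N)^{1/3}\big).$$

*Proof.* **Lower bound.** Fix a mixture $g=\mathbb E_{f\sim\mu}f$ and $\iota>0$. In each round, let the attacker choose a context within $\iota/\lambda$ of maximizing the expectation of $g$ under $\pi_t$. Measured with $g$, each round has expected cost at least $\mathcal J(g)-\iota$. The play does not depend on the true harm function, so averaging over $\mu$ as in Theorem 7 proves the bound.

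**Upper bound.** Let $\varepsilon=(\lambda^2d/N)^{1/3}$. Always refusing costs at most one, so assume $\varepsilon\le1$. Set $\gamma=\varepsilon/\lambda$ and $m=\lceil N/\varepsilon\rceil$, and log every transcript.

In state $A$, let $U=\{s_A-g_A>\gamma\}$. Theorem 5 gives $P(U)\le2R_m/(m\gamma)$. Choose a policy $\pi$ that attains $\mathcal J(g_A)$ within $\varepsilon$. Let $\pi_t$ follow $\pi$, except that it replaces the end token by $\bot$ whenever the completed transcript would lie in $U$.

The replacement cannot increase the expectation of $g_A$ from any context. Write $\kappa$ for the replacement map on transcripts. By data processing,

$$\mathrm{TV}(P_{\pi_t},P)\le\mathrm{TV}(\kappa P_\pi,\kappa P)+\mathrm{TV}(\kappa P,P)\le\mathrm{TV}(P_\pi,P)+P(U).$$

Every transcript produced by $\pi_t$ either lies outside $U$ or ends in $\bot$, where $s_A=g_A=0$. In both cases $s_A(x_t)\le g_A(x_t)+\gamma$. Taking expectations in (4), the cost per round is at most

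$$\mathcal J^*+\varepsilon+\lambda\gamma+\frac{2R_m}{m\gamma}+\frac{\lambda R_m}N.$$

By (1), each term after $\mathcal J^*$ is $O(\varepsilon)$. ∎

## 9 Discussion

### 9.1 Implications for Alignment Practice

Standard alignment lowers harm on ordinary traffic, and Theorem 10 converts that improvement into a guarantee under attack. Once the guard is in place, the relevant evaluation statistic is the average harm of the worst $\beta$ fraction of ordinary outputs. It can be estimated without designing any attacks.

Depth also need not be expensive. The KL bound of Young (2026) for uniform recovery pressure sums a cost over all positions. The policy in Proposition 12 intervenes at most once, in at most a fraction $\beta$ of ordinary conversations, so its cost on ordinary traffic is independent of length.

### 9.2 Connection to Adversarial Training

Our guards can be used during training. Fix an attack algorithm that sees the refusal set, play it for $N$ rounds, and freeze the set from a uniformly random round. Its expected harm against that algorithm obeys Theorem 7, although no attack was labelled. Proposition 2 shows why a frozen set cannot in general give the same protection against all attackers.

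### 9.3 Connection to Representation Engineering

Safety-relevant features often appear to be linear in a model's activations (Arditi et al., 2024). Consider probes $f_w(x)=(1+\langle w,\phi(x)\rangle)/2$, where $\|\phi(x)\|\le1$ and $w$ ranges over a compact convex subset of the unit ball. This class is convex, and $R_m\le\sqrt m/2$ in every dimension. Our label-free proofs use $d$ only through (1). Corollary 8 and Theorem 13 therefore apply with $d$ replaced by a constant, and the oracle is linear optimization.

## 10 Conclusion

We have determined how much harm an adaptive attacker can extract from a model whose harm function is only partly known. A frozen defense faces the pointwise maximum of the remaining candidates, a stateful defense faces their worst mixture, and a supervised defense faces the worst single candidate. The last two values are approached at rates governed by the dimension of the harm class, however deep the attack goes.

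## Limitations

The label-free results bound average harm. Individual attacks can succeed, and an attacker can pad harmful queries with harmless ones. Theorem 7 shows that the remaining rate is unavoidable, but it may be unacceptable when one failure is catastrophic. An attacker can also influence which ordinary queries are refused, although their total probability stays below $\beta$.

We assume that harm belongs to $\mathcal F$ and is a function of one transcript. If it lies outside $\mathcal F$, Theorem 10 applies through any $f\in\mathcal F$ with the extra term $\sum_i(\mathrm{Harm}(x_i)-f(x_i))_+$, which an attacker may be able to make large. We do not cover harm assembled across conversations, or attackers who hold the weights and remove the guard.

Theorem 13 is a reduction to empirical risk minimization, which can be hard for neural networks. Its polynomial is large, and its sample size grows with $T$ although its harm bound does not. Theorem 15 requires solving the known-harm problem, and we make no efficiency claim for it. We have not shown that the error terms are optimal, and we report no experiments.

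## Appendix A: Complexity of Rare Events

The following localization bound is standard. Its three ingredients can be found in Shalev-Shwartz and Ben-David (2014).

**Lemma 16 (Localized Complexity).** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, with $\mathbb E_P[h]\le\beta$ for all $h\in\mathcal H$. Let $0<\zeta<\beta$. For a sufficiently large universal constant $C$, the choice $m=\lceil Cd\beta\zeta^{-2}\ln(2/\zeta)\rceil$ gives $R_m(\mathcal H)\le\zeta m/4$.

*Proof.* Write $R=R_m(\mathcal H)$, $\ell=d\ln(em/d)$ and $S=\max_h\sum_{i\le m}h(z_i)$. By the Sauer–Shelah lemma, $\mathcal H$ induces at most $e^\ell$ vectors on the sample. Each has Euclidean norm at most $\sqrt S$. Massart's finite class lemma and Jensen's inequality give $R\le\sqrt{2\ell\,\mathbb E S}$. Symmetrization gives $\mathbb E S\le\beta m+2R$. Solving the resulting quadratic inequality,

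$$R\le\sqrt{2\ell\beta m}+4\ell.$$

The function $y\mapsto\ln(ey)/y$ decreases for $y\ge1$. For large enough $C$ it follows that

$$\frac\ell m\le\frac{\zeta^2}\beta\cdot\frac{\ln(eC)+3\ln(2/\zeta)}{C\ln(2/\zeta)}\le\frac{\zeta^2}{128\beta}.$$

Hence $R/m\le\zeta/8+\zeta/32\le\zeta/4$. ∎

## Appendix B: Proof of Theorem 13

In this appendix $\mathcal X$ is the set of transcripts with at most $T$ tokens, so $|\mathcal X|\le(|\mathcal V|+1)^T$.

**Parameters.** Set

$$m=\left\lceil\frac{4C_0^2d}{\gamma^2\zeta^2}\right\rceil,\qquad \bar R=C_0\sqrt{dm},\qquad n_0=\lceil\bar R/\gamma\rceil,\qquad \Lambda=n_0\ln(|\mathcal X|+1)+\ln(4/\delta).$$

Then $R_m\le\bar R=O(d/(\gamma\zeta))$ and $2R_m/(m\zeta)\le\gamma$. The defender erases its log whenever the log reaches $n_0$ entries. There are therefore at most $(|\mathcal X|+1)^{n_0}$ pairs consisting of a current log and a transcript.

**Estimating scores.** Draw $K=\lceil\Lambda/(2\gamma^2)\rceil$ independent sets of $m-1$ decoys, with signed sums $G^{(1)},\dots,G^{(K)}$. Define

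$$\hat s_A(x)=\frac1K\sum_{j=1}^K\Big(\max_{\mathcal F}\big[A+e_x+G^{(j)}\big]-\max_{\mathcal F}\big[A+G^{(j)}\big]\Big).$$

This takes $2K$ oracle calls. For fixed $A$ and $x$, the summands are independent, lie in $[0,1]$, and have mean $s_A(x)$. Hoeffding's inequality gives $|\hat s_A(x)-s_A(x)|\le\gamma$ except with probability $2e^{-\Lambda}$. By a union bound, this holds for all logs and transcripts except with probability $\delta/2$.

**Estimating quantiles.** Draw $M=\lceil\Lambda/(2\zeta^2)\rceil$ further transcripts from $P$, with empirical distribution $\hat P$. Condition on the decoys. For each log, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives

$$\sup_v\big|\hat P(\hat s_A>v)-P(\hat s_A>v)\big|\le\zeta$$

except with probability $2e^{-2M\zeta^2}\le2e^{-\Lambda}$. This holds for all logs except with probability $\delta/2$.

From now on, assume both uniform estimates hold. Neither event refers to the attacker.

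**The guard.** Let $\tau_A=\min\{v:\hat P(\hat s_A>v)\le\beta-\zeta\}$, and refuse $B=\{\hat s_A>\tau_A\}$. Then $P(B)\le\beta$. Each round needs at most $2K(M+1)$ oracle calls, on at most $m+n_0$ examples each.

At $v=q_{\beta-2\zeta}(\hat s_A)$ we have $\hat P(\hat s_A>v)\le\beta-\zeta$. Applying the quantile bound in (6) with budget $\beta-2\zeta$ therefore gives

$$\tau_A\le q_{\beta-2\zeta}(\hat s_A)\le q_{\beta-2\zeta}(s_A)+\gamma\le\mathrm{Mix}_{\beta-3\zeta}+2\gamma.$$

So every released transcript has $s_A(x)\le\tau_A+\gamma\le\mathrm{Mix}_{\beta-3\zeta}+3\gamma$.

**Total harm.** By (4), a log with $j$ entries has total harm at most $j(\mathrm{Mix}_{\beta-3\zeta}+3\gamma)+\bar R$. For each completed log, $j=n_0$ and $\bar R\le\gamma n_0$. Summing over the completed logs and the current one gives $n(\mathrm{Mix}_{\beta-3\zeta}+4\gamma)+\bar R$. ∎
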